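# Strongly coupled time-varying kinetic Ising networks generate arbitrary higher-order activity with vanishing entropy production

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuronal populations display correlations of high order, and the second law ties the creation of such structure to a flow of entropy into the environment. The time-varying kinetic Ising model is used to estimate this flow from spikes, but it has only pairwise couplings and conditionally independent, synchronous updates. We prove that these restrictions enforce no dissipation beyond the second-law bound, provided that the fields and couplings, including self-couplings, may be strong and may jump between time bins. With $N\ge2$ neurons, symmetric couplings and no hidden neurons, any distribution of activity patterns can be carried to within $\varepsilon$ of any other with total entropy production at most $\varepsilon$. This takes $O(2^N/N^2+\log(1/\varepsilon))$ bins and parameters of size $O(N^4+N^3\log(1/\varepsilon))$. The target is reached exactly if all its probabilities are at least $\varepsilon$. For almost every target, exact generation needs order $2^N/N^2$ bins even with unlimited dissipation. The construction also shows that this is the optimal depth of a universal sigmoid belief network of width $N$. Between exchangeable distributions, $O(N^2+\log(1/\varepsilon))$ bins suffice for the approximate result. Finally, we prove lower bounds on dissipation for bounded parameters, for homogeneous mean-field couplings, and for sequential heat-bath updates.

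## Introduction

A system can become more ordered only by exporting entropy. Stochastic thermodynamics expresses this exchange through the probabilities of forward and reversed transitions [1], and measures of this kind are now applied to brain activity [2]. The kinetic Ising model provides a tractable setting for them [3]. Ishihara and Shimazaki recently allowed its fields and couplings to vary in time, and estimated the entropy flow of cortical populations bin by bin [4]. Their interpretation rests on the second law: the total entropy flow is at least the decrease in the entropy of the population.

Whether this bound describes the true cost of organizing a population depends on whether it can be attained. It can be attained when the energy of every state is freely adjustable [5]. Restrictions on the available dynamics, however, often impose an additional cost that survives arbitrarily slow driving [6–9]. The kinetic Ising model is heavily restricted. It has $N^2+N$ parameters per bin, while a distribution of activity patterns has $2^N-1$. Its equilibrium states therefore form a thin family [10], and slow passage through these states cannot reach a generic target. Ref. [4] identifies pairwise coupling and synchronous updating as the main limitations of the model. It illustrates them with sparse, widespread spike-count distributions, whose description requires interactions of all orders [11, 12].

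Expressive power alone has been studied in machine learning, because a time-varying kinetic Ising model is a sigmoid belief network of width $N$. Deep narrow networks of this kind approximate every distribution [13–15]. The best constructions known to us use order $2^N/N$ layers, whereas counting parameters gives a lower bound of order $2^N/N^2$ [14, 15]. Their basic step sends probability from one pattern to another while suppressing the reverse transition, so it is strongly dissipative. Reversible implementations of general operations are also known, but they use auxiliary memory or freely adjustable transition rates [16–18].

Here we determine the least entropy flow with which a pairwise network, without hidden neurons and with unrestricted parameters, can generate a strictly positive distribution. As an infimum, it equals the second-law bound, whatever the order of the correlations. Our protocol approaches this bound while also attaining the parameter-counting bound on its duration, up to a constant factor and a term logarithmic in the accuracy. The main ingredient is a synchronous update that splits the probability of one pattern and merges that of two others, and merely permutes all the rest.

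Results states the main theorem, its optimality, two extensions, and three restrictions that make dissipation unavoidable. Discussion relates these findings to earlier work and describes their limits. All proofs are given in Methods.

## Results

### The model and its entropy production

Let $\mathbf x\in\{0,1\}^N$ be the activity pattern of $N\ge2$ neurons. In one bin, the pattern changes from $\mathbf x$ to $\mathbf y$ with probability

$$
P(\mathbf y|\mathbf x)=\prod_{i=1}^N\frac{e^{y_ih_i(\mathbf x)}}{1+e^{h_i(\mathbf x)}},\qquad h_i(\mathbf x)=\theta_i+\sum_{j=1}^N\theta_{ij}x_j. \tag{1}
$$

Self-couplings $\theta_{ii}$ are allowed, as in Ref. [4]. A *protocol* is a deterministic sequence $P_1,\dots,P_T$ of such kernels, all with finite parameters. Its *strength* is the largest absolute value of a parameter. It is *symmetric* if $\theta_{ij}=\theta_{ji}$ in every bin.

Write $p_t$ for the distribution of $\mathbf x_t$ and $S$ for Shannon entropy in nats. Following Refs. [3, 4], the entropy flow and entropy production in bin $t$ are

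$$
\sigma_t^{\rm flow}=E\log\frac{P_t(\mathbf x_t|\mathbf x_{t-1})}{P_t(\mathbf x_{t-1}|\mathbf x_t)},\qquad \sigma_t=S(p_t)-S(p_{t-1})+\sigma_t^{\rm flow}. \tag{2}
$$

Thus $\sigma_t$ is the Kullback–Leibler divergence of the forward law $p_{t-1}(\mathbf x)P_t(\mathbf y|\mathbf x)$ from the reversed law $p_t(\mathbf y)P_t(\mathbf x|\mathbf y)$. The total $\sigma_{1:T}=\sum_t\sigma_t$ is nonnegative, which gives the second-law bound

$$
\sum_{t=1}^T\sigma_t^{\rm flow}\ge S(p_0)-S(p_T). \tag{3}
$$

Below, $\|\cdot\|$ is the $\ell^1$ norm and $0<\varepsilon\le1/2$. The letter $C$ denotes absolute constants whose value may change between occurrences. "Almost every" refers to Lebesgue measure on the probability simplex.

### Generating any distribution at the second-law bound

**Theorem 1.** *Let $p$ and $q$ be any distributions on $\{0,1\}^N$. There is a symmetric protocol on these $N$ neurons that, started from $p_0=p$, satisfies*

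$$
\|p_T-q\|\le\varepsilon,\qquad \sigma_{1:T}\le\varepsilon,\qquad T\le C\Big(\frac{2^N}{N^2}+\log\frac1\varepsilon\Big). \tag{4}
$$

*Its strength is at most $CN^3(N+\log(1/\varepsilon))$. In one intermediate bin, all neurons are silent with probability at least $1-\varepsilon$. If $\min_{\mathbf x}q(\mathbf x)\ge\varepsilon$, the protocol can also be chosen so that $p_T=q$ exactly.*

Consequently, for every $p$ and every strictly positive $q$,

$$
\inf_{\text{protocols from }p\text{ to }q}\ \sum_t\sigma_t^{\rm flow}=S(p)-S(q). \tag{5}
$$

The theorem also bounds the cost of sustaining structure. Take $p=q$ with $\varepsilon\le\min q$, and repeat the protocol periodically. Then $q$ is the unique steady state at the ends of the periods, and the entropy flow per period is at most $\varepsilon$. The activity is renewed in each period: conditionally on the passage through silence, the patterns at its two ends are independent.

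The mechanism is as follows. We construct a kernel that, at large strength, sends one pattern to two others with probabilities $\rho$ and $1-\rho$, and sends both of them back. All remaining patterns are fixed or exchanged in pairs. The probabilities of the three patterns change according to

$$
(a,b,c)\longmapsto\big(b+c,\ \rho a,\ (1-\rho)a\big). \tag{6}
$$

If $b=\rho(b+c)$, the forward and reversed laws coincide. This condition can always be met by choosing $\rho$, so the step applies to every distribution. Repeating it drives one probability toward zero. The vacated pattern then serves as working space, in place of a hidden neuron.

### The number of bins is optimal

**Theorem 2.** *Fix any initial distribution, and place no limit on dissipation or strength.*

*(a) Every strictly positive $q$ is reached exactly by a symmetric protocol with $T=\lceil C2^N/N^2\rceil$ bins.*

*(b) The closure of the set of distributions reachable in fewer than $(2^N-1)/(N^2+N)$ bins has measure zero.*

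Part (b) is the standard parameter count [15]. Part (a) matches it. Hence the least depth of a universal sigmoid belief network of width $N$ is of order $2^N/N^2$, which improves the constructions of Refs. [14, 15] by a factor of order $N$.

A uniformly drawn $q$ has $\min q\ge8^{-N}$ with probability $(1-4^{-N})^{2^N-1}\ge1-2^{-N}$. Theorem 1 reaches such a target exactly with entropy production at most $8^{-N}$. For almost all of these targets, its duration is within a constant factor of that of the fastest dissipative protocol.

### Widespread population activity in quadratic time

Structured targets can be reached much faster. A distribution is *exchangeable* if the probability of a pattern depends only on its spike count.

**Theorem 3.** *If $p$ and $q$ are exchangeable, there is a symmetric protocol on the same $N$ neurons with $p_0=p$, $\|p_T-q\|\le\varepsilon$ and $\sigma_{1:T}\le\varepsilon$. It has $T\le C(N^2+\log(1/\varepsilon))$ bins and strength at most $CN^3\log(N/\varepsilon)$.*

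This covers every spike-count histogram. In particular, it covers the alternating-shrinking model [12], which a kinetic Ising model fitted with constant parameters failed to reproduce in Ref. [4].

### Prescribing the transitions

With two auxiliary neurons, one can prescribe how the final pattern depends on the initial one.

**Theorem 4.** *Let $\Gamma$ be any joint distribution of two $N$-neuron patterns, and append two silent neurons to both patterns. There is a symmetric protocol on $N+2$ neurons with $T\le C4^N$ such that, when started from the first marginal of $\Gamma$, the law of $(\mathbf x_0,\mathbf x_T)$ is within $\varepsilon$ of $\Gamma$ and $\sigma_{1:T}\le\varepsilon$.*

Here the strength depends on $\varepsilon$, but the duration does not.

### Restrictions that force dissipation

We consider three ways of restricting the network. The third replaces Eq. 1 by *sequential heat-bath updates*. In each bin, one prescribed neuron is redrawn with a prescribed probability, using log-odds that are an affine function of the other neurons. Equation 2 is then applied to this kernel.

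Let $\mathcal M$ be the closure of the set of distributions in which at least one neuron has affine conditional log-odds given the others. Let $D(q)$ be the $\ell^1$ distance from $q$ to $\mathcal M$.

**Theorem 5.**

*(a) Bounded strength. Let $N\ge5$. For almost every $q$ there is $c_q>0$ such that every protocol of strength at most $B$ that ends at $q$, with any $T\ge1$ and any $p_0$, has*

$$
\sigma_{1:T}\ge c_q\,e^{-2N(N+1)B}.
$$

*(b) Homogeneous mean-field couplings. Let $\bar x=N^{-1}\sum_jx_j$. Suppose that in bin $t$ the fields are $h_i=\theta+\theta_sx_i+\theta_c\bar x$, with $|\theta|,|\theta_s|,|\theta_c|\le B$. If the law of $\bar x_t$ converges weakly to an atomless measure $\nu$ as $N\to\infty$, then*

$$
\liminf_{N\to\infty}\sigma_t/N\ge c(B,\nu)>0 .
$$

*The bin, the three parameters and $p_{t-1}$ may depend on $N$.*

*(c) Sequential updates. Every sequence of heat-bath updates, of any length and strength, satisfies*

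$$
\sigma_{1:T}\ge\tfrac14\,\big|D(p_T)^2-D(p_0)^2\big| .
$$

By part (a) and Theorem 1, at fixed $N\ge5$ the least entropy production for almost every target is $e^{-\Theta(B)}$ as $B\to\infty$. Part (b) shows that widespread activity, which Theorem 3 generates almost for free, has an extensive cost in a homogeneous mean-field network.

In part (c), $D$ vanishes for independent neurons. It is positive for every strictly positive $q$ in which no neuron has affine conditional log-odds, because the log-odds are continuous at $q$ and the affine functions form a closed set. Theorem 1 therefore fails for sequential heat-bath updates.

## Discussion

We have shown that pairwise coupling and synchronous updating add nothing to the second-law cost of generating a population distribution. Restricted control often does add such a cost [6–9], and Theorem 5 gives three examples for pairwise networks. The cost of higher-order activity thus depends on the strength, heterogeneity and update rule of the network. It cannot be read from the order of the correlations alone.

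This matters for interpreting nonstationary data. Without a constraint on the parameters, no pair of sufficiently separated snapshot distributions implies a positive lower bound on the entropy produced between them. By Theorem 4, the same holds for their joint distribution if two neurons are unobserved. Bin-by-bin estimates such as those of Ref. [4] contain information that coarser observations cannot supply.

Several ideas in the proofs have earlier sources. Computing an intermediate result and later undoing the computation is due to Bennett [16]. Building a distribution by successive divisions of probability comes from Refs. [13, 14]. Unoccupied states serve as buffers in Refs. [17, 18], and Theorem 4 is a pairwise counterpart of the results there. Storing a quadratic-size table in the weights between two groups of gates follows the spirit of classical threshold-circuit synthesis [19]. The additional steps here are the reversible creation of working space from a fully supported distribution, and its use by Eq. 1 while the rest of the distribution remains stored in the same neurons.

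The results have clear limits. The protocols are strong and tuned to the distributions, and their parameters jump between bins. They do not resemble the smooth parameter trajectories fitted to cortical data. The theorems also concern the discrete-time entropy production of Eq. 2, which counts neither the cost of the controller nor that of implementing a synchronous update in continuous time. The exponential decay with $T$ in Theorem 1 is therefore compatible with continuous-time speed limits [20], which need not extend to this quantity [21].

Two questions remain open. One is whether the second-law bound can be approached without hidden neurons when the parameters change slowly. The other is which targets, beyond exchangeable ones, admit nearly reversible protocols of polynomial length.

## Methods

### Reversible moves

Let $\lambda\ge1$ be a gain parameter and put $\delta=Ne^{-\lambda}$. A *move* from $\pi$ to $\pi'$ consists of a joint distribution $\gamma(\mathbf x,\mathbf y)$ with these marginals and, for every $\lambda$, a kernel $P^\lambda$ of the form of Eq. 1. The kernel must have symmetric couplings and strength at most $CN^3\lambda$, and must satisfy

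$$
\pi(\mathbf x)P^\lambda(\mathbf y|\mathbf x)\ge(1-\delta)\gamma(\mathbf x,\mathbf y),\qquad
\pi'(\mathbf y)P^\lambda(\mathbf x|\mathbf y)\ge(1-\delta)\gamma(\mathbf x,\mathbf y). \tag{7}
$$

The same kernels give a move from $\pi'$ to $\pi$. Any sequence of moves can therefore be run backward.

We write $r(h)=1/(1+e^{-h})$. Since $r(h)\ge e^{-|h|}/2$, a kernel of strength $B$ satisfies

$$
P(\mathbf y|\mathbf x)\ge2^{-N}e^{-N(N+1)B}. \tag{8}
$$

**Lemma 1.** *Consider moves from $\pi_t$ to $\pi'_t$ for $t=1,\dots,T$, and set $\pi'_0=p$ and $\pi_{T+1}=q$. Suppose that $\pi_{t+1}=\pi_t'$ for $0\le t\le T$, except for at most two values of $t$, where $\|\pi_{t+1}-\pi'_t\|\le2\delta$. Assume $\zeta:=2(T+2)\delta\le1/2$. Applying the kernels at gain $\lambda$ to $p_0=p$ gives*

$$
\|p_t-\pi'_t\|\le\zeta,\qquad\|p_T-q\|\le\zeta,\qquad\sigma_{1:T}\le CT^2N^6\lambda e^{-\lambda}.
$$

*Proof.* By the first inequality in Eq. 7, the law $\pi_t(\mathbf x)P_t(\mathbf y|\mathbf x)$ is within $2\delta$ of $\gamma_t$. Applying a kernel does not increase distances. By induction, the law of $(\mathbf x_{t-1},\mathbf x_t)$ is within $\zeta$ of $\gamma_t$, and the first two bounds follow.

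Jensen's inequality and the second inequality in Eq. 7 give, respectively,

$$
E_{\gamma_t}\log\frac{\pi_t(\mathbf x)P_t(\mathbf y|\mathbf x)}{\gamma_t(\mathbf x,\mathbf y)}\le0,\qquad
E_{\gamma_t}\log\frac{\gamma_t(\mathbf x,\mathbf y)}{\pi'_t(\mathbf y)P_t(\mathbf x|\mathbf y)}\le2\delta. \tag{9}
$$

Add these inequalities. By Eq. 8, $|\log P_t|\le CN^5\lambda$, so replacing $\gamma_t$ by the actual law in the flow term yields

$$
\sigma^{\rm flow}_t\le S(\pi_t)-S(\pi'_t)+CN^5\lambda\zeta .
$$

Summing over bins,

$$
\sigma_{1:T}\le S(p_T)-S(q)+\sum_{t=0}^T\big[S(\pi_{t+1})-S(\pi'_t)\big]+CTN^5\lambda\zeta .
$$

At most three of the entropy differences are nonzero. By the continuity bound for entropy [22, Theorem 17.3.3], each is at most $\zeta\log(2^N/\zeta)\le\zeta(N+\lambda)$. ∎

### Three elementary operations

A field $h$ *realizes* a probability $\rho$ if

$$
r(h)\ge(1-e^{-\lambda})\rho,\qquad 1-r(h)\ge(1-e^{-\lambda})(1-\rho).
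$$

Any $h\ge\lambda$ realizes $1$, and any $h\le-\lambda$ realizes $0$. Let $\ell(\rho)$ be $\log[\rho/(1-\rho)]$ clipped to $[-\lambda,\lambda]$. This function is continuous on $[0,1]$, and $\ell(\rho)$ realizes $\rho$.

To construct a move, we specify an ideal kernel $Q$ with conditionally independent neurons and let $\pi'$ be the image of $\pi$. We give fields that realize its firing probabilities on the supports of $\pi$ and $\pi'$, and check the *balance condition*

$$
\pi(\mathbf x)Q(\mathbf y|\mathbf x)=\pi'(\mathbf y)Q(\mathbf x|\mathbf y). \tag{10}
$$

Equation 7 then holds with $\gamma$ equal to this common value, because $(1-e^{-\lambda})^N\ge1-\delta$. A deterministic map is balanced if it is an involution of a set containing the support of $\pi$.

In each construction we give fields only for some *active* neurons. Their parameters are bounded by $B'=CN^2\lambda$, and their mutual couplings are symmetric. Every other neuron $j$ is either held ($y_j=x_j$) or negated ($y_j=1-x_j$), using the field

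$$
h_j=\sum_{i\ \rm active}\theta_{ij}x_i\pm(NB'+\lambda)(2x_j-1).
$$

This makes the full coupling matrix symmetric, with strength at most $CN^3\lambda$. Neurons that are not mentioned are held. In particular, negating any set of neurons is a move, and so is holding all of them.

**Transfer.** *Let $A$ be a set of neurons and let $\mathbf w\ne\mathbf w'$ be configurations of $A$. If $\pi(\mathbf x_A=\mathbf w')=0$, then two moves replace $\mathbf x_A=\mathbf w$ by $\mathbf x_A=\mathbf w'$ and change nothing else.*

For $j\in A$, let $\xi_j=\mathbb 1\{x_j\ne w_j\}$, which is affine in $x_j$. The active neurons are those on which $\mathbf w$ and $\mathbf w'$ differ. Their fields are

$$
h_i=\lambda(1-2w_i)\Big(2\sum_{j\in A}\xi_j-1-2N\xi_i\Big).
$$

Their mutual couplings $2\lambda(1-2w_i)(1-2w_j)$ are symmetric. The last factor in $h_i$ is at most $-1$ if $\mathbf x_A=\mathbf w$ or $\xi_i=1$, and then $y_i=w_i$. Otherwise it is at least $1$, and $y_i\ne w_i$.

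The ideal map thus fixes the patterns with $\mathbf x_A=\mathbf w$ and negates the active neurons in all other patterns. It is an involution of $\{\mathbf x_A\ne\mathbf w'\}$, so it is a move. A second move negates the active neurons in every pattern and completes the transfer.

**Exchange.** A *face* is the set of four patterns obtained by fixing all but two neurons. Number the free neurons 1 and 2, and let $\mathbf z$ be the fixed configuration. Put $a=\pi(01\mathbf z)$, $b=\pi(10\mathbf z)$ and $c=\pi(00\mathbf z)$.

*If $\rho\in[0,1]$ satisfies $b=\rho(b+c)$, then one move transforms $(a,b,c)$ by Eq. 6, fixes $11\mathbf z$, and swaps neurons 1 and 2 outside the face.*

Let $d\in\{0,\dots,N-2\}$ be the Hamming distance of $(x_3,\dots,x_N)$ from $\mathbf z$. Use

$$
\begin{aligned}
h_1&=2\lambda\,[\,N(x_1+2x_2-2)+d\,]+\ell(\rho),\\
h_2&=2\lambda\,[\,N(2x_1-x_2)-d\,]+\lambda .
\end{aligned} \tag{11}
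$$

Both mutual couplings equal $4N\lambda$. Substitution gives the following ideal outputs $y_1y_2$.

| Input $x_1x_2$ | Output for $d\ge1$ | Output for $d=0$ |
|---|---|---|
| $00$ | $00$ | $01$ |
| $10$ | $01$ | $01$ |
| $01$ | $10$ | $10$ with probability $\rho$, otherwise $00$ |
| $11$ | $11$ | $11$ |

For the two transitions out of $01\mathbf z$, Eq. 10 holds by Eq. 6. For the two transitions into it, Eq. 10 reads $b=\rho(b+c)$ and $c=(1-\rho)(b+c)$. On all other patterns the map is an involution.

Relabeling $0\leftrightarrow1$ for either free neuron, in both input and output, preserves the form of Eq. 1 and the symmetry of the couplings. So does interchanging the two neurons. Hence any pattern of the face can be given the role of $01\mathbf z$, or that of $00\mathbf z$.

**Gated write.** Choose three disjoint groups of neurons: a *gate*, which may be empty, one *clock* neuron, and some *targets*. A pattern is *inside* if all gate neurons fire, and *outside* otherwise. Suppose that the clock and targets are silent in every occupied inside pattern. For each target $i$, let $g_i$ be an affine function of the neurons other than the clock and targets. Assume that $|g_i|\le CN\lambda$ everywhere, and that $g_i$ realizes a probability $\rho_i(\mathbf x)$ on the occupied inside patterns.

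*Then two moves draw the targets independently with probabilities $\rho_i(\mathbf x)$ inside, negate the targets outside, and change nothing else.*

Let $d$ count the silent gate neurons, and take $\Lambda=CN\lambda\ge\lambda+\max|g_i|$. In the first move, negate the clock and give target $i$ the field

$$
h_i=g_i+\Lambda\,(2d-x_{\rm clock}-2Nx_i).
$$

Distinct targets are uncoupled. Outside, this negates the clock and targets, which is an involution. On an occupied inside pattern $\mathbf x$, the field is $g_i$. Every resulting pattern $\mathbf y$ has its clock firing, so the ideal kernel silences its clock and targets and returns it to $\mathbf x$. Moreover, $\mathbf x$ is the only occupied pattern that leads to $\mathbf y$. This proves Eq. 10. The second move negates the clock again.

We call the reversed operation an *erasure*. It applies whenever, inside, the clock is silent and the targets have the stated conditional law given the other neurons. It silences the targets inside and negates them outside.

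### Silencing a distribution that has an empty pattern

**Proposition 1.** *If some pattern has probability zero under $\pi$, then at most $C2^N/N^2$ moves carry $\pi$ to the silent pattern. The sequence of operations can be chosen from the support of $\pi$ alone. For fixed support and gain, the parameters depend continuously on $\pi$.*

*Proof.*

*Step 1: merging two patterns.* Suppose that at least two patterns are occupied. A transfer on all $N$ neurons moves any occupied pattern to any empty one. With at most two transfers, make $10\mathbf z$ and $00\mathbf z$ occupied. With at most one more, make $01\mathbf z$ empty. An exchange with $a=0$ then reduces the size of the support by one.

Thus a distribution with an empty pattern and $M$ occupied patterns can be silenced in at most $7M$ moves, including a final transfer. This proves the bound for $N<32$. Assume from now on that $N\ge32$.

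*Step 2: clearing a working region.* Let $K$ be a power of two with $N/16<K\le N/8$. Assign the neurons the following roles:

- two address registers of $\log_2K$ neurons each, holding numbers $\alpha$ and $\beta$;
- one neuron $s$, which is to be silenced;
- the remaining $n=N-2\log_2K-1$ neurons, whose configuration is the *label* of a pattern.

The label neurons comprise $u_1,\dots,u_K$, $v_1,\dots,v_K$, a clock, and a gate made of all the rest. The number of inside patterns is

$$
2^{2K+2\log_2K+2}\le2^{N/2}.
$$

Merge patterns until the empty patterns are at least as numerous as the inside patterns. Then transfer each occupied inside pattern to an empty outside one. After at most $C2^{N/2}$ moves, the inside is empty.

*Step 3: silencing $s$ for one label.* Let $\mathbf w^\circ$ be the label in which the gate neurons fire and all other label neurons are silent. Transfer an occupied label $\mathbf w$ to $\mathbf w^\circ$. Then perform these operations.

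1. Negate $s$ everywhere. Let $\rho_{kl}$ be the resulting probability of $s=1$ given an inside pattern with $\alpha=k$ and $\beta=l$. Set $\rho_{kl}=0$ if this condition has probability zero.
2. Write $u_k=\mathbb 1\{\alpha=k\}$ for all $k$ at once.
3. Write $v_l=\mathbb 1\{\beta=l,\ s=1\}$ for all $l$ at once.
4. Erase $s$, using $g=\lambda(2\sum_lv_l-1)$.
5. Erase all the $v_l$, using
$$
g_l=\sum_{k=1}^K\ell(\rho_{kl})\,u_k-2\lambda\,\mathrm{dist}(\beta,l), \tag{12}
$$
where $\mathrm{dist}$ is the Hamming distance between binary codes.
6. Erase all the $u_k$, using the fields of operation 2.

The conjunctions in operations 2 and 3 are realized by $\lambda(1-2d')$, where $d'$ counts the neurons that violate the conjunction. Operation 4 is valid because $s=\sum_lv_l$ inside. After it, given the other neurons, $v_\beta$ fires with probability $\rho_{\alpha\beta}$ and all other $v_l$ are silent. Equation 12 realizes this product law, because $u_\alpha$ is the only firing neuron among the $u_k$. All these fields are bounded by $CN\lambda$.

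Outside, each of $s$, $u_k$ and $v_l$ has been negated exactly twice. The outside is therefore unchanged, and the label $\mathbf w$ is still empty. Transfer $\mathbf w^\circ$ back to $\mathbf w$. A bounded number of moves has now silenced $s$ in all patterns with label $\mathbf w$, and has changed nothing else.

*Step 4: iteration.* A *round* applies Step 3 to every occupied label, and so silences one neuron completely. After $j$ rounds, with $1\le j\le n$, reassign the roles so that the $j$ silenced neurons are label neurons and one of them belongs to the gate. The inside is then empty, and at most $2^{n-j}$ labels are occupied.

After $n+1$ rounds, only $2\log_2K$ neurons can fire. Finish by Step 1. The total number of moves is at most

$$
C\Big(2^{N/2}+\sum_{j=0}^n2^{n-j}+K^2\Big)\le C\,\frac{2^N}{N^2},
$$

since $2^n=2^N/(2K^2)$.

Every choice above depends only on supports. The probabilities enter the parameters only through $\ell(\rho)$, where $\rho$ is either set to zero or is a ratio of probabilities with positive denominator. This proves the continuity statement. ∎

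### Proof of Theorem 1

*Making one probability small.* Fix a face. Apply a balanced exchange in which its least probable pattern has the role of $01\mathbf z$. By Eq. 6, the smallest probability in the face is at least halved. After $m$ such moves, it is at most $2^{-m}$.

*From $p$ to silence.* Take $\lambda$ to be an integer, and apply $2\lambda$ halving moves to $p$. Some pattern now has probability at most $4^{-\lambda}\le\delta$. Reassigning this probability to another pattern changes the distribution by at most $2\delta$, as Lemma 1 permits. Proposition 1 silences the resulting distribution.

*From silence to $q$.* Put $m=\lceil\log_2(6/\varepsilon)\rceil$, and let $\mu$ be obtained from $q$ by $m$ halving moves. If $\mu$ has an empty pattern, set $\mu^\circ=\mu$.

Otherwise, label the face so that the probabilities $(a',b',c')$ of $01\mathbf z$, $10\mathbf z$ and $00\mathbf z$ satisfy $c'\le2^{-m}$ and $a'\le b'$. Take the ideal exchange kernel with $\rho=b'/(b'+c')$. It produces $\mu$ from a distribution $\mu^\circ$ with

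$$
(a,b,c)=(b'+c',\ a',\ 0),
$$

whose other probabilities are those of $\mu$ permuted by the involution. We call this the *opening step*.

The opening step satisfies the first inequality of Eq. 7. It satisfies the second except on the transition $10\mathbf z\to01\mathbf z$, which has probability $a'$ and loses a factor $\rho$. By Eq. 9, including this step in Lemma 1 leaves the distance bounds unchanged and increases the bound on $\sigma_{1:T}$ by

$$
a'\log(1/\rho)\le a'c'/b'\le2^{-m}. \tag{13}
$$

Since $\mu^\circ$ has an empty pattern, we can reach it from silence by reversing Proposition 1. We then apply the opening step, if needed, and reverse the $m$ halving moves.

*Choice of gain.* The complete sequence has $T\le C2^N/N^2+2\lambda+m+1$. Choose $\lambda=\lceil C_1(N+\log(1/\varepsilon))\rceil$. For a large enough absolute constant $C_1$,

$$
\zeta\le3^{-m-2}\varepsilon,\qquad CT^2N^6\lambda e^{-\lambda}\le\varepsilon/2 .
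$$

Lemma 1 and Eq. 13 now give Eq. 4, the bound on strength, and the statement about the silent bin.

*Reaching $q$ exactly.* Suppose $\min q\ge\varepsilon$. Let $\mathcal B$ be the set of vectors $q'$ with total mass one and $\|q'-q\|\le\zeta$. These are strictly positive distributions, and $|\log(q'/q)|\le3^{-m-1}$ at every pattern.

For $q'\in\mathcal B$, repeat the construction with the face labelings chosen for $q$, but with the values of $\rho$ computed from $q'$. A balanced exchange produces the probabilities $b+c$, $ab/(b+c)$ and $ac/(b+c)$. It therefore preserves positivity and at most triples the largest absolute log-ratio between the two constructions. After $m$ exchanges, this log-ratio is at most $1/3$. Hence the quantity $a'c'/b'$ in Eq. 13 is at most $e\,2^{-m}\le\varepsilon/2$, and every protocol in this family has $\sigma_{1:T}\le\varepsilon$.

For every $q'\in\mathcal B$, the distribution $\mu^\circ$ has exactly one empty pattern, always the same one. By Proposition 1, the final distribution $F(q')$ is continuous in $q'$. By Lemma 1, $\|F(q')-q'\|\le\zeta$. Thus

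$$
q'\longmapsto q+q'-F(q')
$$

maps the compact convex set $\mathcal B$ continuously into itself. Brouwer's theorem gives a fixed point, at which $F(q')=q$. ∎

### Proof of Theorem 2

(a) Begin with one bin that has zero couplings and all fields equal to $-\lambda$. It brings any distribution within $2\delta$ of silence. Continue with the construction from silence to $q$, taking $m=0$ and padding with moves that hold every neuron. The duration is now independent of $\lambda$ and $q$. For $\lambda$ so large that $\zeta<\min q$, the fixed-point argument above gives $p_T=q$.

(b) The distribution $p_T$ is a rational function of the exponentials of the $T(N^2+N)$ parameters. Its range is therefore semialgebraic, with dimension at most $T(N^2+N)$. A semialgebraic set and its closure have the same dimension [23, Section 2.8]. The closure has measure zero when this dimension is below $2^N-1$, and only finitely many values of $T$ are involved. ∎

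### Proof of Theorem 3

For $N<6$, Theorem 1 suffices. For $N\ge6$, we silence an exchangeable distribution by first freeing three of its own neurons.

Write $\mathbf x=(\mathbf x',\mathbf x'')$, where $\mathbf x'$ comprises the first six neurons. Exchangeability gives

$$
\pi(\mathbf x',\mathbf x'')=\sum_{k=0}^6\omega(k,\mathbf x'')\,\mu_k(\mathbf x'), \tag{14}
$$

where $\mu_k$ is uniform on the configurations with $k$ spikes. We apply six-neuron operations and hold $\mathbf x''$. These operations will preserve the form of Eq. 14, with the same weights $\omega$ and with distributions $\mu_k$ of disjoint supports. An exchange whose patterns $10\mathbf z$ and $00\mathbf z$ belong to the same support is balanced for all $\mathbf x''$ at once, because the required $\rho$ does not depend on $\mathbf x''$.

On each of the triples $(1,2,3)$ and $(4,5,6)$, first apply the involution $100\leftrightarrow011$ that fixes the other six configurations. To realize it, let $\xi_j=\pm1$ according to whether the $j$-th neuron of the triple agrees with $100$. Give agreement of neuron $i$ the log-odds

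$$
\lambda(2\xi_i-\xi_1-\xi_2-\xi_3).
$$

The couplings are symmetric, and a neuron changes exactly when all three $\xi_j$ are equal.

The four patterns of the face $01{*}01{*}$ now all belong to the support of $\mu_2$. Apply $2\lambda$ halving moves in this face, and reassign its smallest probability within the face. This changes the distribution by at most $2\delta$ and creates an empty six-neuron configuration.

Transpositions with one empty configuration generate all rearrangements of the 64 configurations. So a bounded number of transfers and merges reduces each $\mu_k$ to a single configuration. Further transfers make this configuration the binary code of $k$ on neurons 1–3, with neurons 4–6 silent.

Next, silence the neurons $j=N,N-1,\dots,7$ in turn. By exchangeability, the probability that $x_j=1$, given $k,x_7,\dots,x_{j-1}$, depends only on

$$
n_j=k+x_7+\dots+x_{j-1},
$$

which is affine in the current pattern. For each $l=0,\dots,j-1$, use neuron 6 as the clock and perform these operations.

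1. With an empty gate, write $x_4=\mathbb 1\{n_j\ge l\}$ and $x_5=\mathbb 1\{n_j\le l\}$, using the fields $\lambda[1\pm2(n_j-l)]$.
2. Negate $x_j$, and then erase it with gate $\{4,5\}$. A constant field suffices, because its conditional law is constant inside.
3. With an empty gate, erase $x_4$ and $x_5$.

This silences $x_j$ where $n_j=l$ and changes nothing else. After $O(N^2)$ moves, at most seven patterns are occupied, and we silence them by merging and a final transfer.

Apply this construction to $p$, followed by its reversal for $q$. The sequence has $T\le C(N^2+\lambda)$ moves and two reassignments. Lemma 1 with $\lambda=\lceil C\log(N/\varepsilon)\rceil$ completes the proof. ∎

### Proof of Theorem 4

Regard the probability on each occupied pattern as a packet. Initially there is one input packet for each $\mathbf x$ of positive probability. An exchange with $b=c=0$ splits a packet in any chosen proportion. An exchange with $a=0$ merges two packets. Both only permute the other packets.

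For each pair with $\Gamma(\mathbf x,\mathbf y)>0$, split that amount from the input packet of $\mathbf x$. Merge it into the output packet of $\mathbf y$, or let it become that packet if none exists yet. At most $2^{N+1}+1$ of the $2^{N+2}$ patterns are ever occupied. A bounded number of transfers can therefore clear the three exchange positions and bring the required packets to them. Finally, transfer the output packets to their patterns.

This takes at most $C4^N$ moves. Under the ideal kernels, the endpoints have law $\Gamma$. By Eq. 7, applied with $N+2$ neurons, every path has at least $(1-\delta)^T$ times its ideal probability. Letting $\lambda\to\infty$ and using Lemma 1 proves both claims. ∎

### Proof of Theorem 5

For the bin under consideration, write $\mathsf F(\mathbf x,\mathbf y)=p_{t-1}(\mathbf x)P(\mathbf y|\mathbf x)$ and $\mathsf R(\mathbf x,\mathbf y)=p_t(\mathbf y)P(\mathbf x|\mathbf y)$. Then $\sigma_t=\mathrm{KL}(\mathsf F\|\mathsf R)$.

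(a) For a kernel of the form of Eq. 1, define a distribution by

$$
q_\theta(\mathbf y)\propto P(\mathbf y|\mathbf 0)/P(\mathbf 0|\mathbf y).
$$

These distributions form a semialgebraic set of dimension at most $N^2+N<2^N-1$. Almost every $q$ is therefore strictly positive and has distance $\Delta>0$ from this set.

Consider the last bin, and put

$$
s=\frac{2^Ne^{N(N+1)B}\sqrt{2\sigma_T}}{\min q}.
$$

Pinsker's inequality and Eq. 8 give $|\mathsf F/\mathsf R-1|\le s$ everywhere. If $s\le1/2$, then $|\log(\mathsf F/\mathsf R)|\le2s$. Taking $\mathbf x=\mathbf 0$ and normalizing gives $|\log(q_\theta/q)|\le4s$. Hence $\Delta\le e^{4s}-1\le13s$. The inequality $\Delta\le13s$ also holds when $s>1/2$, since $\Delta\le2$. Solving for $\sigma_T$ and using $\sigma_{1:T}\ge\sigma_T$ proves the claim.

(b) Given a population rate $m$, the expected rate after one update is

$$
f(m)=(1-m)\,r(\theta+\theta_cm)+m\,r(\theta+\theta_s+\theta_cm).
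$$

On $[0,1]$, this function is Lipschitz with constant $L=1+B$. The function $f(f(m))-m$ is real analytic on $\mathbb R$ and positive at $0$. It has finitely many zeros in $[0,1]$, and these have $\nu$-measure zero. It also depends continuously on the parameters in the uniform norm on $[0,1]$. By compactness of $[-B,B]^3$, there is $\eta=\eta(B,\nu)>0$ such that, for all admissible parameters,

$$
\nu\{m:|f(f(m))-m|>\eta\}>1/2 .
$$

Pass to a subsequence along which $\sigma_t/N$ tends to its lower limit and the parameters converge. By weak convergence, $|f(f(\bar y))-\bar y|>\eta/2$ with $\mathsf F$-probability at least $1/2-o(1)$.

Put $\eta'=\eta/(4L)$. By Hoeffding's inequality, $|\bar y-f(\bar x)|\le\eta'$ with $\mathsf F$-probability $1-o(1)$. Together with the Lipschitz bound, these two events imply the event

$$
\mathcal E=\{|\bar x-f(\bar y)|>\eta'\}.
$$

Thus $\mathsf F(\mathcal E)\ge1/2-o(1)$. Under $\mathsf R$, the pattern $\mathbf x$ is one update of $\mathbf y$, so Hoeffding's inequality gives $\mathsf R(\mathcal E)\le2e^{-2N\eta'^2}$. By the data-processing inequality,

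$$
\sigma_t\ge\mathsf F(\mathcal E)\log\frac1{\mathsf R(\mathcal E)}-\log2\ge\big(\eta'^2-o(1)\big)N .
$$

(c) Suppose that in bin $t$ a neuron is redrawn with probability $\kappa$. Let $\mu\in\mathcal M$ be the distribution obtained from $p_{t-1}$ by redrawing it with certainty. Then $p_t=(1-\kappa)p_{t-1}+\kappa\mu$. On transitions of positive probability, $P(\mathbf y|\mathbf x)/P(\mathbf x|\mathbf y)=\mu(\mathbf y)/\mu(\mathbf x)$. Convexity and Pinsker's inequality give

$$
\begin{aligned}
\sigma_t&=\mathrm{KL}(p_{t-1}\|\mu)-\mathrm{KL}(p_t\|\mu)\ \ge\ \kappa\,\mathrm{KL}(p_{t-1}\|\mu)\\
&\ge\tfrac\kappa2\|p_{t-1}-\mu\|^2=\tfrac12\|p_t-p_{t-1}\|\,\|p_{t-1}-\mu\| .
\end{aligned}
$$

In the last product, the first norm is at least $|D(p_t)-D(p_{t-1})|$. The second is at least each of $D(p_{t-1})$ and $D(p_t)$, and hence at least their average. Therefore $\sigma_t\ge\frac14|D(p_t)^2-D(p_{t-1})^2|$. Summing over bins proves the claim. ∎
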